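# A Threshold for the Curse of Multiagents in Causal Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Causal Markov Game, unobserved confounders correlate the agents' intuitions with one another and with their rewards. The known guarantee for learning a Nash equilibrium of such a game is exponential in the number $n$ of agents. We ask for which confounders, and at which accuracy, this cost is necessary.

We consider every finite, state-independent confounding mechanism whose private latents are i.i.d. given a common confounder. To each we assign a number $\omega$, its *foresight gap*, which is the minimax regret of a single-agent online linear program. In one-stage games, $\omega$ is an exact threshold. For $\epsilon<\omega$, learning an $\epsilon$-equilibrium takes $\exp(n^{\Omega(1)})$ episodes, even if all latents are observed. For $\epsilon>\omega$, $O(\log n)$ episodes suffice, provided that the mechanism is known, intuitions are revealed post hoc, and different values of the confounder induce different laws of the intuition. Under the same conditions, the threshold at horizon $H$ lies between $H\omega$ and $H(H+1)\omega/2$. The hidden constants depend on the mechanism and the other parameters of the game.

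We also determine how much these mechanisms can help. With $N$ intuitions and $2N$ actions per agent, the smallest possible $\omega$ is of order $1/\log N$, up to a factor $\log\log N$.

## 1 Introduction

Learning a Nash equilibrium of a game with $n$ agents can require $2^{\Omega(n)}$ samples, even at constant accuracy [Rubinstein, 2016]. Multi-agent reinforcement learning usually avoids this *curse of multiagents* by settling for a correlated equilibrium, whose execution requires a coordinating device [Jin et al., 2021].

Causal Markov Games (CMGs) [Maiti and Bareinboim, 2026] contain a source of correlation that nobody designs. Each agent has a natural action, or *intuition*, driven by a common confounder and a private latent, and it may condition its policy on that intuition. Maiti and Bareinboim learn a Causal Nash Equilibrium in $\widetilde O(H^4S^2A^{2n}/\epsilon^2)$ episodes, where $S$ counts states and $A$ counts each agent's actions. Their bound is the same whether the intuitions are independent or correlated. The next example shows that the true cost depends sharply on the confounder.

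**Example 1.1 (A misread bit).** Each of $n$ agents takes one binary action. Rewards in $[0,1]$ depend arbitrarily on the joint action and on a hidden fair bit $U$. Each agent's intuition is $U$, flipped independently with probability $\delta\le 1/2$. Let
$$\omega(\delta)=\max\Big\{\frac{1-\delta}{2},\ \frac1{4(1-\delta)}\Big\}. \tag{1}$$
When intuitions are revealed post hoc, an $\epsilon$-equilibrium can be learned in $O(\log n)$ episodes if $\epsilon>\omega(\delta)$. It requires $\exp(n^{\Omega(1)})$ episodes if $\epsilon<\omega(\delta)$.

Perfect intuitions ($\delta=0$) and useless ones ($\delta=1/2$) both give $\omega=1/2$, which uniform play already attains. At $\delta=1-1/\sqrt2$, the threshold falls to $1/\sqrt8\approx0.354$. Environments with identical interventional distributions can therefore have very different learning costs. □

We show that this example is one case of a general law. Our contributions are as follows.

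1. We define the *foresight gap* $\omega$ of any finite, state-independent mechanism with conditionally i.i.d. agents (Def. 2.3). It does not involve $n$ and is computable by linear programming.
2. We prove that accuracy below $H\omega$ requires $\exp(n^{\Omega(1)})$ episodes (Thm. 3.2). Accuracy above $H(H+1)\omega/2$ requires only $O(\log n)$, if the mechanism is known and post-hoc intuitions distinguish the confounder's values (Thm. 3.1). The two bounds meet when $H=1$.
3. We show that only noise excluded from the outcomes can lower the threshold (Prop. 2.5). We also find the lowest threshold attainable with $N$ intuitions and $2N$ actions, up to a factor $\log\log N$ (Thm. 2.6).

### 1.1 Preliminaries

**Games and policies.** There are $n$ agents, $S$ states, a horizon $H$, and a fixed initial state. At stage $t$, agent $i$ sees the state $S_t$ and its intuition $X'_{i,t}\in\mathcal X$. It executes $X_{i,t}\in\mathcal A$ and receives $Y_{i,t}\in[0,1]$. We write $N=|\mathcal X|$ and $A=|\mathcal A|$. Maiti and Bareinboim take $\mathcal X=\mathcal A$, while we allow any finite $\mathcal X$.

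A *rule* is a conditional distribution $\sigma(a\mid x)$. A *counterfactual policy* specifies a rule for each stage and state. A product of such policies is an *$\epsilon$-Causal Nash Equilibrium* ($\epsilon$-CNE) if no agent can raise its expected total reward by more than $\epsilon$ by changing its own policy.

**Fixed points.** Our lower bound uses the following result, in the form stated by Anagnostides and Zheng [2026, Thm. 3.1].

**Theorem 1.2** (Rubinstein [2016])**.** *There is a constant $\alpha\in(0,1/2]$ with the following property. Any randomized algorithm with oracle access to a $(1/\alpha)$-Lipschitz map $F:[0,1]^k\to[0,1]^k$, in the Euclidean norm, needs $2^{\Omega(k)}$ queries to output, with probability at least $2/3$, a point $w$ with $\|F(w)-w\|_2\le\alpha\sqrt k$.*

We call such a $w$ a *near-fixed point*.

### 1.2 Related Work

Query lower bounds for Nash equilibria [Babichenko, 2016, Rubinstein, 2016] build on the fixed-point instances of Hirsch et al. [1989]. They hold at a small constant accuracy and involve no private signals. Deligkas et al. [2023] located the PPAD-hardness threshold of two-action graphical games at $1/2$, which is also the value of $\omega$ for binary actions without a confounder. Foster et al. [2023] and Anagnostides and Zheng [2026] prove hardness for restricted kinds of correlated equilibrium. Aumann [1974] and Forges [1990] study which outcomes a correlation or communication scheme can implement. We instead fix an information structure and ask at what accuracy its Nash equilibria become hard to learn.

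Three ingredients below adapt earlier ideas. The exploration loop of Algorithm 1 follows Daskalakis et al. [2023]. The upper bound in Thm. 2.6 is the multi-scale swap-regret argument of Dagan et al. [2024] and Peng and Rubinstein [2024], read as an information structure. Using several shifted grids to avoid rounding boundaries goes back to Daskalakis et al. [2009]. Our Lemma C.2 must do this with far fewer grids than coordinates.

## 2 The Foresight Gap

We first separate the confounding mechanism from the rest of the game, and then define a single-agent problem that depends only on the mechanism and the number of actions.

**Definition 2.1 (Mechanism).** A *mechanism* consists of a full-support distribution $P$ on a finite set $\mathcal U$, with $|\mathcal U|=r$, and a channel $\Psi(z,x\mid u)$ to a finite set $\mathcal Z\times\mathcal X$. In a CMG with this mechanism, each stage draws a fresh common confounder $U_t\sim P$. Given $U_t$, the pairs $(Z_{i,t},X'_{i,t})$ are i.i.d. across agents with law $\Psi(\cdot\mid U_t)$. Rewards and the next state are drawn from an arbitrary kernel given $t$, $S_t$, $U_t$, all $Z_{i,t}$, and all executed actions.

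The mechanism is *distinguishing* if the $r$ marginal laws $\Psi(x\mid u)$ are pairwise distinct. □

Thus $Z_{i,t}$ is the part of agent $i$'s private latent that outcomes may depend on. Any remaining private noise affects only the intuition.

**Definition 2.2 (Footprint).** The *footprint* of a rule $\sigma$ is $\nu=(\nu_u)_{u\in\mathcal U}$, where
$$\nu_u(z,a)=\sum_x\Psi(z,x\mid u)\,\sigma(a\mid x).$$
Let $\mathcal P$ be the polytope of all footprints. For a payoff array $h\in[0,1]^{\mathcal U\times\mathcal Z\times\mathcal A}$, put
$$\langle\nu,h\rangle=\sum_{u,z,a}P(u)\,\nu_u(z,a)\,h_u(z,a),\qquad \mathrm{Reg}(\nu,h)=\max_{\nu'\in\mathcal P}\langle\nu'-\nu,h\rangle .$$

When $U=u$, an agent affects the others only through $\nu_u$. It can therefore revise its rule without disturbing them at $u$, as long as it preserves $\nu_u$. The foresight gap measures what this freedom is worth.

**Definition 2.3 (Foresight gap).** Let $\prec$ be a linear order on $\mathcal U$. A *plan* for $\prec$ is a map $\varphi:\{0,1\}^{\mathcal U\times\mathcal Z\times\mathcal A}\to\mathcal P$ such that $\varphi(h)_u$ depends only on $(h_{u'})_{u'\prec u}$. The *foresight gap* is
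$$\omega=\min_{\prec}\ \min_{\varphi}\ \max_h\ \mathrm{Reg}(\varphi(h),h). \tag{2}$$

A single agent visits the values of the confounder in order, committing to $\nu_u$ before it sees $h_u$. Its commitments must be realizable by one rule, and it is compared with the best rule in hindsight. For each order, (2) is a finite linear program. Optimal plans extend to payoffs in $[0,1]$ with the same guarantee (Lem. A.1), and we use this extension throughout.

**Example 2.4 (The misread bit, continued).** Here $\mathcal Z$ is trivial. Encode $\nu_u$ and $\sigma(\cdot\mid x)$ by the probability of action 1 minus that of action 0. Then
$$\nu_0=(1-\delta)\sigma_0+\delta\sigma_1,\qquad \nu_1=\delta\sigma_0+(1-\delta)\sigma_1,\qquad\sigma\in[-1,1]^2 .$$
With $\Delta_u=h_u(1)-h_u(0)\in\{-1,0,1\}$, the regret is $(\max_{\nu'}\nu'\cdot\Delta-\nu\cdot\Delta)/4$. The maximum equals $2$ if $\Delta_0=\Delta_1\ne0$, equals $2-4\delta$ if $\Delta_0=-\Delta_1\neq0$, and equals $1$ if exactly one entry is nonzero.

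By symmetry, take $0\prec1$. Averaging a plan with its image under exchanging the two actions does not increase its worst-case regret, so we may take $\nu_0=0$. This leaves the constraint $|\nu_1|\le(1-2\delta)/(1-\delta)$.

If $\Delta_0=0$, the choice $\nu_1=0$ gives regret at most $1/4$. If $\Delta_0=1$, the worst-case regret is $\max\{2-\nu_1,\ 2-4\delta+\nu_1,\ 1\}/4$. This is minimized at $\nu_1=\min\{2\delta,(1-2\delta)/(1-\delta)\}$, which gives (1). The case $\Delta_0=-1$ is symmetric. □

The noise in this example reaches the outcomes only through the actions. Some noise of this kind is necessary.

**Proposition 2.5 (No excluded noise, no gain).** *Always $\omega\le1-1/A$. Equality holds if $X'_i$ is a function of $(U,Z_i)$.*

This covers public signals, absent signals, and games whose rewards may depend on the entire private latent. The next theorem describes the other extreme.

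**Theorem 2.6 (The best confounder).** *Let $A=2N$, and let $\omega^*(N)$ be the infimum of $\omega$ over all mechanisms with at most $N$ intuitions. Then*
$$\frac1{125\ln(10^6N)}\ \le\ \omega^*(N)\ \le\ O\Big(\frac{\log\log N}{\log N}\Big).$$
*A distinguishing mechanism achieves the upper bound.*

The proofs are in Appendix A.

## 3 Learning in Causal Markov Games

We now show that $\omega$ governs the cost of learning. Sec. 3.1 gives an algorithm above the threshold, and Sec. 3.2 rules out efficient learning below it.

### 3.1 Learning above the Threshold

We assume post-hoc observability: all intuitions are revealed after each stage. Let $\hat U_t$ be the value $u$ whose law $\Psi(x\mid u)$ is closest, in sup norm, to their empirical distribution.

Fix an optimal order $\prec$ and plan $\varphi$. For an array $\hat h$, define $\mathrm{Rule}(\hat h)=(1-\xi)\sigma+\xi\,\mathrm{Unif}(\mathcal A)$, where $\sigma$ is any rule with footprint $\varphi(\hat h)$. A *batch* consists of $B$ episodes. The parameters $\xi,\beta,B$ are set in Appendix B.

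**Algorithm 1.** Maintain a set $\mathcal K$ of known pairs $(t,s)$, initially empty, with a stored product policy for each. Put $\hat V_{i,H+1}=0$. Repeat the following two steps.

1. *Plan.* Process the pairs $(t,s)$ for $t=H,\dots,1$. If $(t,s)\notin\mathcal K$, let $\pi$ play uniformly there and set $\hat V_{i,t}(s)=H-t+1$. Otherwise, initialize $\hat h_i=0$ and let
$$R_i=\frac{Y_{i,t}+\hat V_{i,t+1}(S_{t+1})}{H-t+1}.$$
   - For each $u$ in the order $\prec$, run a batch that follows the stored policy up to stage $t$, where each agent plays $\mathrm{Rule}(\hat h_i)$. Using the episodes with $S_t=s$ and $\hat U_t=u$, agent $i$ averages $R_i$ for each own pair $(x,a)$ with $\Psi(x\mid u)>0$. It chooses $\hat h_{i,u}\in[0,1]^{\mathcal Z\times\mathcal A}$ so that $\sum_z\Psi(z\mid x,u)\hat h_{i,u}(z,a)$ best fits these averages in sup norm.
   - Let $\pi_i$ play the final $\mathrm{Rule}(\hat h_i)$ at $(t,s)$. Run one more such batch, and set $\hat V_{i,t}(s)$ to $H-t+1$ times the average of $R_i$ over visits to $s$.
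2. *Test.* Run a batch of $\pi$. If some $(t,s)\notin\mathcal K$ is visited at least $2\beta B$ times, add it to $\mathcal K$ and store $\pi$ for it. Otherwise, return $\pi$.

**Theorem 3.1 (Upper bound).** *Fix a known distinguishing mechanism, and let $q$ be the least positive value of $P(u)\Psi(x\mid u)$. Fix $\eta,p\in(0,1)$, and let $n$ be sufficiently large in terms of the mechanism, $A$, $H$ and $\eta$. In every CMG with this mechanism, with probability at least $1-p$, Algorithm 1 returns an $\big(\tfrac{H(H+1)}2\omega+\eta\big)$-CNE after*
$$K=O\Big(\frac{S^3H^{10}\,rA}{q\,\eta^4}\,\log\frac{2nSHrNA}{p}\Big)$$
*episodes.*

The proof is in Appendix B. The output is a product policy, so its execution needs no coordinating device.

### 3.2 Hardness below the Threshold

The lower bound applies to centralized learners that know the mechanism and choose all actions after seeing all latents.

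**Theorem 3.2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Fix any mechanism, any $A$ and $H$, and any $\epsilon<H\omega$. For all sufficiently large $n$, a learner that returns an $\epsilon$-CNE with probability at least $3/4$ in every one-state CMG with this mechanism and rewards in $\{0,1\}$ needs at least $\exp(n^{c/(Hr)})$ episodes in the worst case.*

The construction divides the agents into many groups and makes rewards a random function of the groups' rounded footprints. Every new profile of footprints then receives fresh random payoffs. The learner's output is assembled from profiles that it first tried in some order. Among many groups, one will have received, by chance, exactly the payoffs that an optimal adversary in (2) would have chosen for that order.

The obstacle is that expected rewards are continuous in the policies. A learner can sit on a rounding boundary and average the payoffs on its two sides. We therefore use $k$ grids whose positions are controlled by a map $F$ from Thm. 1.2. Sitting on a boundary of all $k$ grids reveals a near-fixed point of $F$. The proof is in Appendix C.

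**Corollary 3.3 (Exact threshold).** *Let $H=1$, and fix $A$, $\epsilon$, and a known distinguishing mechanism with post-hoc observability. As $n\to\infty$, learning an $\epsilon$-CNE with probability $3/4$ takes $O(\log n)$ episodes if $\epsilon>\omega$, and at least $\exp(n^{\Omega(1)})$ episodes if $\epsilon<\omega$.*

Combining this with Thms. 2.6 and 3.2 gives the size of the smallest useful intuition. In one-stage games with $2N$ actions, escaping the curse at accuracy $\epsilon$ requires $\Omega(1/\epsilon)$ bits of intuition, and $O(\epsilon^{-1}\log(1/\epsilon))$ bits suffice.

## 4 Conclusions

For conditionally i.i.d. agents, the accuracy at which Nash equilibria become hard to learn is governed by a single-agent quantity. This quantity depends on how the intuitions are generated, which interventional data do not reveal.

The threshold is exact only for $H=1$, and a factor $(H+1)/2$ remains open for longer horizons. The algorithm needs exact knowledge of the mechanism. Its linear programs are independent of $n$ but exponential in the size of the mechanism. Heterogeneous agents and confounders that persist across stages are not covered.

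# Supplementary Material

## A Proofs for Section 2

### A.1 Real-Valued Payoffs

**Lemma A.1.** *An optimal plan extends to all $h\in[0,1]^{\mathcal U\times\mathcal Z\times\mathcal A}$ so that $\varphi(h)\in\mathcal P$, $\varphi(h)_u$ depends only on earlier payoffs, and $\mathrm{Reg}(\varphi(h),h)\le\omega$.*

*Proof.* Let $\tilde h$ have independent Bernoulli entries with mean $h$, and set $\varphi(h)=\mathbb E\varphi(\tilde h)$. This lies in $\mathcal P$ by convexity and has the stated dependence. Since $\varphi(\tilde h)_u$ is independent of $\tilde h_u$, every $\nu'\in\mathcal P$ satisfies
$$\langle\nu'-\varphi(h),h\rangle=\mathbb E\langle\nu'-\varphi(\tilde h),\tilde h\rangle\le\omega.\qquad\square$$

### A.2 Proof of Proposition 2.5

The uniform rule earns at least a $1/A$ fraction of the payoff of any rule. Hence $\omega\le1-1/A$.

Now suppose $X'=x(U,Z)$, and fix an order and a plan. We construct $h$ along the order. At the first $u$ under which $x$ has positive probability, the commitment $\nu_u$ determines $\sigma(\cdot\mid x)$. Choose $a_x$ with $\sigma(a_x\mid x)\le1/A$. For pairs $(u,z)$ of positive probability, set $h_u(z,a)=\mathbf 1\{a=a_{x(u,z)}\}$. The rule $x\mapsto a_x$ earns $1$, while the plan earns at most $1/A$. □

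### A.3 Proof of Theorem 2.6

**Upper bound.** Let $\mathcal Z$ be trivial and let $U$ be uniform on $[M]^D$. Each intuition is a prefix of $U$ whose length is uniform on $\{0,\dots,D\}$. This mechanism is distinguishing and has at most $2M^D$ intuitions. Order $\mathcal U$ lexicographically. For a prefix $v$, let $g(v)\in[0,1]^{\mathcal A}$ be the average of $h_u$ over all $u$ extending $v$.

Play uniformly at the empty prefix. At a prefix $vc$ with last digit $c$, play the Hedge distribution computed from $g(v1),\dots,g(v(c-1))$. The footprint at $u$ involves only prefixes of $u$, whose rules depend only on payoffs before $u$. So this defines a plan.

Let $V_\ell$ be the average of $\max_ag(v)_a$ over prefixes of length $\ell$. This is the best payoff available at that length. Hedge has average regret at most $\gamma=\sqrt{\ln A/(2M)}$ over $M$ rounds [Cesa-Bianchi and Lugosi, 2006, Thm. 2.2]. Since $g(v)$ is the average of the vectors $g(vc)$, the plan earns at least $V_{\ell-1}-\gamma$ at length $\ell\ge1$. It earns at least $0$ at length $0$. The regrets telescope:
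$$\omega\le\frac{V_0+\sum_{\ell=1}^D(V_\ell-V_{\ell-1})}{D+1}+\gamma\le\frac1{D+1}+\gamma.$$
Take $M=\lceil\ln^3N\rceil$ and $D=\lfloor\log_M(N/2)\rfloor$.

**Lower bound.** Fix a mechanism with an optimal order and plan. Put $\theta=10^{-3}$, $R=\ln(N/\theta^2)$ and $\lambda=1/(36R)$. Let $p(x)$ be the marginal law of an intuition, and let $\mu_x$ be the posterior of $U$ given $x$. The set $\mathcal C=\{x:p(x)\ge\theta/N\}$ has mass at least $1-\theta$. For $c\in\mathcal C$, define
$$q_c=(1-\theta)\mu_c+\theta P,\qquad \mathrm{score}(c,u)=\frac1R\ln\frac{q_c(u)}{\theta P(u)}\in[0,1].$$
Let $u_c$ be the first value at which the cumulative $q_c$-mass reaches $1/2$. Both $E_c=\{u\preceq u_c\}$ and $L_c=\{u\succeq u_c\}$ have $q_c$-mass at least $1/2$.

Label the actions by pairs $(c,b)\in\mathcal C\times\{\pm1\}$, using every label and treating surplus actions as duplicates. Draw independent fair signs $\chi_c$. Set $h=(g+\lambda)/(1+2\lambda)$, where
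$$g_u(z,(c,b))=\mathrm{score}(c,u)+\lambda\,b\,\chi_c\,\mathbf 1\{u\in L_c\}.$$
We call the coefficient of $\lambda$ the *bonus*. Let $\sigma$ be a rule with footprint $\varphi(h)$, and let $\sigma(c\mid x)$ be its probability of choosing $c$. Define
$$\mathcal D=\sum_{x,c\in\mathcal C}p(x)\sigma(c\mid x)\,\mathrm{KL}(\mu_x\|q_c),\qquad \Xi_c=\sum_{x\in\mathcal X}p(x)\sigma(c\mid x)\,\|\mu_x-q_c\|_1 .$$
Pinsker's inequality and the bound $\sqrt{2y}\le1/24+12y$ give $\sum_c\Xi_c\le2\theta+1/24+12\mathcal D$.

*The plan's bonus.* For $J\subseteq\mathcal U$, put
$$\beta_c(J)=\sum_xp(x)\,\mu_x(J)\,\big[\sigma(c,+\mid x)-\sigma(c,-\mid x)\big].$$
The plan's bonus is $\sum_c\chi_c\beta_c(L_c)$. We have $|\beta_c(J)-\beta_c(\mathcal U)q_c(J)|\le\Xi_c$ for every $J$. The deterministic ratio $\rho_c=q_c(L_c)/q_c(E_c)$ is at most $2$, so
$$|\beta_c(L_c)-\rho_c\beta_c(E_c)|\le3\Xi_c.$$
The quantity $\beta_c(E_c)$ is determined by the commitments at $u\preceq u_c$, and these do not depend on $\chi_c$. Thus $\mathbb E[\chi_c\beta_c(E_c)]=0$, and the plan's expected bonus is at most $6\theta+1/8+36\,\mathbb E\mathcal D$.

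*A better rule.* Play $(x,\chi_x)$ at $x\in\mathcal C$, and follow $\sigma$ elsewhere. Since $\mathrm{KL}(\mu_x\|q_x)\le-\ln(1-\theta)\le2\theta$, this raises the score by at least $(\mathcal D-2\theta)/R$. Since $\mu_x(L_x)\ge1/2-\theta$, its bonus is at least $(1-\theta)(1/2-\theta)-\theta\ge1/2-3\theta$. Lemma A.1 now gives
$$(1+2\lambda)\,\omega\ \ge\ \frac{\mathbb E\mathcal D-2\theta}R+\lambda\Big(\frac38-9\theta-36\,\mathbb E\mathcal D\Big)=\frac1R\Big(\frac{3/8-9\theta}{36}-2\theta\Big)>\frac{0.0081}R .$$
Finally, $1+2\lambda<1.005$, so $\omega\ge1/(125R)$. □

## B Proofs for Section 3.1

**Parameters.** For a large absolute constant $C$, set
$$\xi=\frac\eta{14H^2},\quad\beta=\frac\eta{6SH^2},\quad\iota=\log\frac{2nSHrNA}p,\quad B=\Big\lceil\frac{CA\iota}{q\beta\xi^3}\Big\rceil .$$
Every round but the last enlarges $\mathcal K$. There are therefore at most $SH+1$ rounds and $O(S^2H^2r)$ batches, which gives the stated $K$.

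The mechanism is distinguishing, so Hoeffding's inequality makes $\Pr[\hat U_t\ne U_t]$ exponentially small in $n$. Take $n$ large enough that this probability is at most $q\xi^2/(8A)$.

**Confidence bounds.** Given $S_t=s$, each relevant event $\{U_t=u,X'_{i,t}=x,X_{i,t}=a\}$ has probability at least $q\xi/A$. Replacing $U_t$ by $\hat U_t$ thus reduces its probability by at most half. It also changes the conditional mean of $R_i$ by at most $\xi/2$.

Episodes within a batch are i.i.d. given the past. Chernoff and Hoeffding bounds, with a union bound, give the following with probability at least $1-p$.

- Every stored policy reaches its pair with probability at least $\beta$.
- The returned policy reaches each unknown pair with probability at most $3\beta$.
- Every empirical average of $R_i$ is within $\xi$ of the corresponding conditional mean, where the conditioning is on the true $U_t$ in the batches for $u$.

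The last item uses the first, which supplies $\Omega(C\iota/\xi^2)$ samples for each average. We work on this event.

**One stage.** Fix a known pair $(t,s)$ in the last round. Under the other agents' final rules, let
$$h_{i,u}(z,a)=\mathbb E\big[R_i\mid S_t=s,\ U_t=u,\ Z_{i,t}=z,\ \mathrm{do}(X_{i,t}=a)\big],$$
with value $0$ on null events. Given $U_t=u$, the other agents' pairs $(Z_{j,t},X_{j,t})$ are independent, with laws equal to their footprints at $u$. So $h_{i,u}$ depends on their rules only through those footprints.

The footprint of $\mathrm{Rule}(\hat h_j)$ at $u$ depends only on $(\hat h_{j,u'})_{u'\prec u}$. These entries are final before the batch for $u$ begins. That batch therefore estimates $\sum_z\Psi(z\mid x,u)h_{i,u}(z,a)$ for the *final* array $h_i$.

Since $h_{i,u}$ fits the averages within $\xi$, the best fit $\hat h_{i,u}$ has conditional means within $2\xi$ of the true ones. For $\nu\in\mathcal P$, the value $\langle\nu,h_i\rangle$ is a convex combination of these means. Hence $|\langle\nu,h_i-\hat h_i\rangle|\le2\xi$.

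By Lemma A.1, the footprint $\varphi(\hat h_i)$ has regret at most $\omega$ against $\hat h_i$. Uniform mixing adds at most $\xi$, and passing to $h_i$ adds at most $4\xi$. No rule therefore raises $\mathbb E R_i$ by more than $\omega+5\xi$.

**All stages.** Let $V^*_{i,t}$ be agent $i$'s best-response value against $\pi_{-i}$. It satisfies the Bellman recursion because the latents are redrawn at each stage. At unknown pairs, $V^*_{i,t}\le\hat V_{i,t}$. At known pairs, the one-stage bound and the accuracy of $\hat V$ add an error of at most $(H-t+1)(\omega+6\xi)$. Backward induction gives, at the initial state,
$$V^*_{i,1}\le\hat V_{i,1}+\tfrac{H(H+1)}2(\omega+6\xi).$$
At known pairs we also have $\hat V_{i,t}(s)\le\mathbb E_\pi[Y_{i,t}+\hat V_{i,t+1}(S_{t+1})\mid S_t=s]+H\xi$. Unroll this inequality until the first unknown pair, which is reached with probability at most $3SH\beta$. This gives
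$$\hat V_{i,1}\le V^\pi_{i,1}+H^2\xi+3SH^2\beta,$$
where $V^\pi_{i,1}$ is the value of $\pi$. Since $7H^2\xi+3SH^2\beta=\eta$, Theorem 3.1 follows. □

## C Proofs for Section 3.2

### C.1 An Adversary That Tolerates Rounding

Fix $\eta>0$, an order $\prec$, and an integer $G$. Consider the following finite game. For each $u$ in order, an announcer names $\tilde\nu_u\in\{0,1/G,\dots,1\}^{\mathcal Z\times\mathcal A}$, and an adversary replies with $h_u\in\{0,1\}^{\mathcal Z\times\mathcal A}$. The adversary wins if $\mathrm{Reg}(\nu,h)\ge\omega-\eta$ for every $\nu\in\mathcal P$ with $\|\nu-\tilde\nu\|_\infty\le2/G$.

**Lemma C.1.** *For all sufficiently large $G$, the adversary has a winning strategy for every order.*

*Proof.* The game is finite and has perfect information, so one player has a winning strategy. Suppose that, for some order, the announcer wins for infinitely many $G$.

Each winning strategy is a map $h\mapsto\tilde\nu^G(h)$ whose $u$-component depends only on earlier payoffs. Moreover, each $\tilde\nu^G(h)$ is within $2/G$ of a point of $\mathcal P$ with regret below $\omega-\eta$. There are finitely many arrays $h$, so a subsequence of these maps converges. Its limit is a plan with worst-case regret at most $\omega-\eta$, contradicting (2). □

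### C.2 Finding a Safe Shift

**Lemma C.2.** *There is an absolute constant $C$ with the following property. Let $F$ be as in Thm. 1.2 and let $d\ge2$. There is a map $\tau:\mathbb R^d\to[-1,1]^k$, computable with $O(\log d)$ queries to $F$, such that:*

*(a) $\|\tau(y)-\tau(y')\|_\infty\le\sqrt k\,d^C\,\|y-y'\|_\infty$ for all $y,y'$.*

*(b) For every $y$, either some query made in computing $\tau(y)$ is a near-fixed point, or some $l\in[k]$ satisfies $\min_i|y_i+\tau_l(y)|\ge d^{-C}$.*

*Proof.* Put $\lambda=\alpha^2/20$, $b=3/\lambda$, and $\Phi(y)=\sum_ie^{-|y_i|}$. Maintain $k$ vectors $y^{(l)}\in\mathbb R^d$, all initially equal to $y$. One round computes, for all $l$,
$$\Phi_l^\pm=\Phi\big(b(y^{(l)}\pm\lambda\mathbf 1)\big),\qquad \rho_l=\frac{\Phi_l^+}{\Phi_l^++\Phi_l^-},\qquad w_l=\mathrm{clip}_{[0,1]}(3\rho_l-1).$$
It then queries $F(w)$ and updates
$$v_l=\mathrm{clip}_{[-1,1]}\Big(\tfrac2\alpha\big(F_l(w)-w_l\big)\Big),\qquad y^{(l)}\leftarrow b\big(y^{(l)}+\lambda v_l\mathbf 1\big).$$
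Run $J=\lceil5(\ln d+1)/\alpha^2\rceil$ rounds. At the end, $y^{(l)}=b^J(y+\tau_l\mathbf 1)$ for a scalar $\tau_l$ with $|\tau_l|\le\lambda\sum_{j\ge0}b^{-j}\le1$. This defines $\tau(y)$.

*Proof of (b).* Because $b\ge1$ and $|v_l|\le1$, a round multiplies $\Phi(y^{(l)})$ by at most $e^\lambda$. For any real $s$, one of $|s\pm\lambda|$ equals $|s|+\lambda$. Since $b\lambda=3$ and $\lambda\le1/80$,
$$\Phi_l^++\Phi_l^-\le(e^\lambda+e^{-3})\,\Phi(y^{(l)})\le1.07\,\Phi(y^{(l)}).$$
If $v_l=1$, then $w_l<1$, so $\rho_l<2/3$. If $v_l=-1$, then $w_l>0$, so $1-\rho_l<2/3$. In either case, the round multiplies $\Phi(y^{(l)})$ by at most $\frac23\cdot1.07<e^{-1/3}$.

Suppose $w$ is not a near-fixed point. Since $|F_l(w)-w_l|\le1$, at least a $3\alpha^2/4$ fraction of the indices satisfy $|F_l(w)-w_l|\ge\alpha/2$, and hence $|v_l|=1$. The average of $\ln\Phi(y^{(l)})$ over $l$ then falls by at least $\alpha^2/4-\lambda=\alpha^2/5$.

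This average starts at no more than $\ln d$. If no query is a near-fixed point, some $l$ ends with $\Phi(y^{(l)})\le e^{-1}$. Every coordinate of that vector has magnitude at least $1$. Thus $\min_i|y_i+\tau_l|\ge b^{-J}\ge d^{-C}$.

*Proof of (a).* Measure the distance between two runs by $\big(\frac1k\sum_l\|y^{(l)}-y'^{(l)}\|_\infty^2\big)^{1/2}$. The function $\ln\Phi$ is 1-Lipschitz in sup norm. Hence $w_l$ is a $(3b/2)$-Lipschitz function of $y^{(l)}$. The map $w\mapsto v$ is $\frac2\alpha(1+\frac1\alpha)$-Lipschitz in the Euclidean norm.

Each round therefore multiplies the distance by at most a constant $C_1\ge1$. It follows that $|\tau_l-\tau_l'|\le2\sqrt k\,C_1^J\|y-y'\|_\infty$, which proves (a) because $J=O(\log d)$. □

### C.3 The Hard Games

Choose $\eta>0$ with $H(\omega-3\eta)>\epsilon$, and fix $G$ and winning adversary strategies from Lemma C.1. Call $e=(t,u)\in\mathcal E=[H]\times\mathcal U$ a *cell*.

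**Groups.** Index the groups by $(\mathbf l,j)\in[k]^{\mathcal E}\times[k]$. Each group has $m$ agents, with $m$ chosen below. Any remaining agents receive zero reward and affect nothing. A *frequency vector* $f$ has one coordinate in $[0,1]$ for each group and each pair $(z,a)$.

**Keys.** Let $y(f)\in\mathbb R^d$ list the numbers $Gf_\kappa-g$ over all coordinates $\kappa$ and all $g\in[G]$. Thus $d=k^{Hr+1}|\mathcal Z|AG$. For $l\in[k]$, define the rounded vector
$$\mathrm{key}_l(f)_\kappa=\frac1G\,\#\big\{g\in[G]:Gf_\kappa-g+\tau_l(y(f))>0\big\}.$$
Since $|\tau_l|\le1$, we have $\|\mathrm{key}_l(f)-f\|_\infty\le2/G$.

Call $l$ *safe* for $f$ if $\min_i|y(f)_i+\tau_l(y(f))|\ge d^{-C}$, and put $\zeta=d^{-2C}/(2G\sqrt k)$. By Lemma C.2(a),
$$l\text{ is safe for }f\ \text{ and }\ \|\hat f-f\|_\infty<\zeta\quad\Longrightarrow\quad\mathrm{key}_l(\hat f)=\mathrm{key}_l(f). \tag{3}$$
Take $m=\lceil\zeta^{-3}\rceil$. For large $k$, the construction uses at most $k^{C'Hr}$ agents, where $C'$ is absolute. Given $n$, take $k=\lfloor n^{1/(C'Hr)}\rfloor$.

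**Rewards.** For each cell and each possible key, draw an independent uniform array $T(e,\mathrm{key})$ of bits, indexed by the groups and the pairs $(z,a)$. At stage $t$ with $U_t=u$, let $\hat f$ record the empirical frequencies of $(Z_{i,t},X_{i,t})$ in every group. An agent in group $(\mathbf l,j)$ with pair $(z,a)$ receives
$$T\big(e,\mathrm{key}_{l_e}(\hat f)\big)_{(\mathbf l,j),z,a},\qquad e=(t,u).$$
For fixed $F$ and $T$, this is a one-state CMG with the given mechanism. An episode can be simulated with $O(H\log d)$ queries to $F$ and at most $Hk$ lookups in $T$.

### C.4 Proof of Theorem 3.2

Suppose a learner succeeds with probability at least $3/4$ using $K\le\exp(\sqrt k)$ episodes. Given $F$, simulate the learner on the game above, sampling $T$ as needed.

Let $\pi$ be its output. For each cell $e=(t,u)$, let $f^e$ be the expectation of $\hat f$ under $\pi$ at stage $t$, given $U_t=u$. It lists the groups' average footprints at $u$ and requires no queries to compute. Finally, compute $\tau(y(f^e))$ and look up $T(e,\mathrm{key}_l(f^e))$ for all $e$ and $l$. At most $Q=(K+r)Hk$ distinct entries of $T$ are looked up in total.

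**Step 1: Some group meets the optimal adversary.** Number the distinct lookups chronologically, padding the sequence with dummy lookups to length $Q$. Each returns fresh uniform bits, independent of its own address and of everything before it.

Fix $\mathbf l$ and an injection $\iota:\mathcal E\to[Q]$. For each $t$, the numbers $\iota(t,u)$ order $\mathcal U$. For a group $(\mathbf l,j)$, regard its part of the key in lookup $\iota(t,u)$ as the announcement $\tilde\nu_u$ in stage $t$'s copy of the game of Appendix C.1. Say that $j$ *matches* if, for every cell $e$, the group's part of the answer to lookup $\iota(e)$ equals the adversary's winning reply for that stage's order.

Each such reply depends only on keys from that lookup and earlier ones. It is thus determined before the answer is drawn. The $k$ indices $j$ consequently match independently, each with probability $p_0=2^{-|\mathcal Z|AHr}$. By a union bound, the probability that some pair $(\mathbf l,\iota)$ has no matching $j$ is at most
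$$(kQ)^{Hr}(1-p_0)^k=o(1).$$
Assume from now on that every pair has a match.

**Step 2: That group has large regret.** Suppose no query made in computing the vectors $\tau(y(f^e))$ is a near-fixed point. By Lemma C.2(b), each cell $e$ has an index $l_e$ that is safe for $f^e$. Let $\mathbf l=(l_e)_e$, and let $\iota(e)$ be the number of the lookup of $T(e,\mathrm{key}_{l_e}(f^e))$. Choose a matching $j$.

Let $h^t_u$ be the $(\mathbf l,j)$-part of that entry for $e=(t,u)$. Let $\nu^t\in\mathcal P$ be the group's average footprint at stage $t$. It lies within $2/G$ of the announcements, so Lemma C.1 gives
$$\mathrm{Reg}(\nu^t,h^t)\ge\omega-\eta\qquad\text{for every }t. \tag{4}$$

Fix an agent in this group and a cell $e=(t,u)$. Given $U_t=u$, all agents' pairs are independent. Setting this agent's pair to an arbitrary $(z,a)$ moves $\hat f$ by at most $1/m\le\zeta/2$. Hoeffding's inequality therefore gives, for large $k$,
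$$\Pr\big[\|\hat f-f^e\|_\infty\ge\zeta\big]\le2d\,e^{-m\zeta^2/2}\le\eta .$$
By (3), the agent receives exactly $h^t_u(z,a)$ with probability at least $1-\eta$. Under any rule with footprint $\nu$, its expected reward at stage $t$ is thus within $\eta$ of $\langle\nu,h^t\rangle$.

Consider the deviation that uses, at each stage $t$, a rule maximizing $\langle\cdot,h^t\rangle$. By (4), its gain, averaged over the members of the group, is at least $H(\omega-3\eta)>\epsilon$. Some member therefore gains more than $\epsilon$, and $\pi$ is not an $\epsilon$-CNE.

**Step 3: Conclusion.** Outside an event of probability $o(1)$, the learner can succeed only if the simulation queries a near-fixed point of $F$. The simulation thus finds one with probability at least $3/4-o(1)\ge2/3$. It makes $O((K+r)H\log d)=2^{o(k)}$ queries, which contradicts Thm. 1.2. Hence $K>\exp(\sqrt k)\ge\exp(n^{c/(Hr)})$ for an absolute constant $c>0$ and all sufficiently large $n$. □
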